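\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{Kronecker nearness problems in Schatten norms}
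\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Frobenius norm, a nearest matrix of Kronecker rank $r$ can be read off from one singular value decomposition. In any other Schatten norm this solution may miss the minimum by a power of the dimension. We show that the same formula, applied with suitable Kronecker product weights, comes within a factor $O(r^{|1-2/p|})$ of the global minimum in the Schatten $p$-norm, for every $p\in[1,\infty]$ and in every dimension. The weights are found with polynomially many singular value decompositions. For each finite $p$, nuclear norm included, we then improve the factor to $1+\varepsilon$ with no increase in rank, at a cost of $\exp(\operatorname{poly}(r/\varepsilon))$ times a fixed polynomial in the dimension. For $p=\infty$ such accuracy is NP-hard to achieve. Both algorithms apply to the generalized objective $\nm{A-BXC}_p$ when $B$ and $C$ are Kronecker products. With a dependence on condition numbers, they also apply to unstructured $B$ and $C$, the second when $p>1$.
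\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\cS_r$ be the set of matrices of \emph{Kronecker rank} at most $r$, i.e., those of the form $Y_1\otimes Z_1+\dots+Y_r\otimes Z_r$ with $Y_i\in\R^{m_1\times n_1}$ and $Z_i\in\R^{m_2\times n_2}$. This article is about the generalized matrix nearness problem
\begin{equation}\label{eq:main}
\delta\coloneqq\min_{X\in\cS_r}\;\nm{A-BXC}_p,
\end{equation}
where $r\ge1$ and $\nm{\,\cdot\,}_p$ is the Schatten $p$-norm. We allow two kinds of multipliers:
\begin{description}[font=\normalfont\itshape]
\item[Kronecker] $B=B_1\otimes B_2$ and $C=C_1\otimes C_2$, of any ranks, in which case we set $\kappa\coloneqq1$;
\item[unstructured] $B$ has full column rank and $C$ has full row rank, in which case $\kappa$ denotes the product of their spectral condition numbers.
\end{description}
The two extreme values of $p$ are of particular interest. The spectral norm is the one that matters when a linear operator is replaced by a short sum of Kronecker products \cite{DUC}. The nuclear norm is the standard distance between bipartite quantum states, where Kronecker rank is called operator Schmidt rank.

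For $p=2$ the problem has a closed-form solution. See Van Loan and Pitsianis \cite{VLP} for identity multipliers, and Wang, Li, and Lim \cite[Proposition~3.4]{WLL}, continuing \cite{LL}, for Kronecker multipliers. This solution is of little use for other $p$, as an example from \cite{DUC} shows. Let $Y=\diag(1,\dots,1,0)/\sqrt{n-1}$ and $Z=\diag(0,\dots,0,1)$ be $n\times n$, and let $A=tY\otimes Y+Z\otimes Z$. For $r=1$ the Frobenius solution keeps the first term if $t>1$ and the second if $t<1$. As $\nm{Y\otimes Y}_p=(n-1)^{2/p-1}$, its error can exceed $\delta$ by a factor approaching $(n-1)^{|1-2/p|}$.

Two iterative methods have been proposed for $p\ne2$. Dressler, Uschmajew, and Chandrasekaran \cite{DUC} treat the spectral norm by alternating semidefinite programs, whose accumulation points are partial optima. Wang, Li, and Lim treat every Schatten norm by a Dykstra iteration, and state that it reaches a global minimizer from any starting point \cite[Theorem~5.3]{WLL}. However, their proof uses a variational inequality that requires a convex feasible set, and the conclusion fails for rank constraints. In their notation, take the nuclear norm, $A=\diag(2,1)$, $B=C=I$, $\rank(X)\le1$, and $\mu>1$. Then $X=\diag(0,1)$, $Y=\diag(2,0)$, $\Delta=\diag(1/\mu,0)$ is a fixed point with error $2$, whereas the minimum is $1$.

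To our knowledge, no polynomial-time method for \eqref{eq:main} with $p\neq2$ was known to come within a dimension-independent factor of $\delta$ for general $A$. We give two.

\subsection{Reweighted closed-form solutions}

Our first result is that the closed form in \cite{WLL} nearly solves \eqref{eq:main} in every Schatten norm, once its multipliers are treated as weights to be chosen. In Theorem~\ref{thm:weights} we compute, for any $p\in[1,\infty]$ and any $r$, a matrix $X\in\cS_r$ with
\[
\nm{A-BXC}_p\le24\,\kappa\,r^{|1-2/p|}\,\delta .
\]
If $n$ bounds $m_1,m_2,n_1,n_2$, this takes $O(r\log n)$ evaluations of the closed form for $p>2$, and $O(n\log n)$ for $p<2$. In particular, the nearest Kronecker product can be approximated within an absolute constant in every Schatten norm.

\subsection{Global minimization}

Our second result is that \eqref{eq:main} can be solved to any prescribed relative accuracy. Fix $p\in(1,\infty)$, or $p=1$ with Kronecker multipliers. In Theorem~\ref{thm:scheme} we compute $X\in\cS_r$ with
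\[
\nm{A-BXC}_p\le(1+\varepsilon)\,\delta
\]
at a cost of $\exp\bigl((2\kappa r/\varepsilon)^{O_p(1)}\bigr)$ times a polynomial in the dimensions. The degree of the polynomial is an absolute constant. The algorithm is deterministic and makes no assumption on $A$. It comes from a statement about arbitrary convex Lipschitz losses, Theorem~\ref{thm:convex}. Section~\ref{sec:limits} explains why $p=\infty$ has to be excluded.

\subsection{Earlier work}

When $A$ is diagonal and $B,C$ are identities, \eqref{eq:main} is low-rank approximation in the entrywise $\ell_p$-norm, which has a large literature. Factors depending only on $r$ appear in \cite{CGK,MW}, and for $p=\infty$ they follow from maximal volume principles \cite{OZ}. Approximation schemes are known for $p<2$ \cite{Ban,MW} and, by recent work of Anderson, Bakshi, and Hopkins, for even $p$ \cite{ABH}. Those that do not increase the rank take time $n^{\operatorname{poly}(r/\varepsilon)}$ on bounded integer data. All these methods sample, sketch, or condition on rows and columns, and rely on the loss being a sum or maximum over entries. For general $A$, the loss in \eqref{eq:main} has no such decomposition. Our substitute is a pair of inequalities, Lemmas~\ref{lem:fact} and \ref{lem:dom}, that compare Schatten norms with weighted norms of the rearranged matrix.

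Several ideas are borrowed. The weights are a noncommutative change of density in the spirit of Lewis \cite{Lewis}, and the interpolation in Lemma~\ref{lem:fact} is of a kind familiar from Pisier's operator Hilbert space \cite{Pisier}. The updates in Section~\ref{sec:weights} are modeled on Khachiyan's rounding algorithm \cite{Kha} and on matrix multiplicative weights \cite{AK}. Lemma~\ref{lem:list} plays the role of a weak regularity lemma \cite{FK}; see \cite{BM} for recent work on linear objectives of bounded Frobenius norm over product states. The search in Section~\ref{sec:global} uses the $p$-norm perceptron \cite{GLS}. Like \cite{ABH}, it starts from a coarse solution and balances factors with Auerbach's lemma. The contraction in Lemma~\ref{lem:trunc} is that of Datta and Renner \cite{DR}.

\section{Conventions and notations}\label{sec:conv}

Let $\V_i=\R^{m_i\times n_i}$, $\V=\V_1\otimes\V_2=\R^{m_1m_2\times n_1n_2}$, and $n=\max(m_1,m_2,n_1,n_2,2)$. We write $\ip{X,Y}=\tr(X^\tp Y)$, $\preceq$ for the Loewner order, and $\nm{v}$ for the Euclidean norm of a vector. We vectorize by rows, so that $\vect(PYQ^\tp)=(P\otimes Q)\vect(Y)$. The \emph{rearrangement operator} is the linear map with
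\[
\cR(Y\otimes Z)=\vect(Y)\vect(Z)^\tp .
\]
It preserves inner products, and $X\in\cS_r$ if and only if $\rank\cR(X)\le r$. The column and row spaces of $\cR(X)$, viewed in $\V_1$ and $\V_2$, are the \emph{factor spaces} of $X$. If $\pi_i$ is a linear operator on $\V_i$, then $\pi_1\otimes\pi_2$ maps $\cS_r$ into itself. A singular value decomposition of $M$ truncated to $r$ terms is denoted by $[M]_r$.

The exponent conjugate to $p$ is $p'$, and
\[
\theta\coloneqq|1-2/p|=|1-2/p'|.
\]
Let $E=\sum_ks_ku_kv_k^\tp$ be a singular value decomposition with $s_1\ge s_2\ge\dots>0$. Its \emph{norming matrix} is $J_p(E)=\nm{E}_p^{1-p}\sum_ks_k^{p-1}u_kv_k^\tp$ for $p<\infty$, and $J_\infty(E)=u_1v_1^\tp$. Thus $\nm{J_p(E)}_{p'}=1$ and $\ip{J_p(E),E}=\nm{E}_p$. We set $J_p(0)=0$.

As is customary for closed-form solutions, we work in exact arithmetic, with singular value decompositions and scalar powers, exponentials, and logarithms as primitives. The cost of our algorithms refers to this model; we do not analyze rounding errors.

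\subsection{Weights}

A \emph{weight} is a quadruple $W=(P_1,Q_1,P_2,Q_2)$ of positive semidefinite matrices of unit trace, with $P_i\in\R^{m_i\times m_i}$ and $Q_i\in\R^{n_i\times n_i}$. It is \emph{definite} if all four are nonsingular. We associate with it the matrices
\[
G_i\coloneqq P_i^{\theta/2}\otimes Q_i^{\theta/2},\qquad i=1,2,
\]
and write $G_i'$, $G_i^+$, $G_{i*}$ for those of weights $W'$, $W^+$, $W_*$. Note that
\[
G_1^{1/2}\cR(X)G_2^{1/2}=\cR\bigl((P_1\otimes P_2)^{\theta/4}X(Q_1\otimes Q_2)^{\theta/4}\bigr).
\]
Let $q=\min(p,p')$, so that $1/q=1/2+\theta/2$ and $1/q'=1/2-\theta/2$. A positive semidefinite $P$ of unit trace has $\nm{P^{\theta/4}}_{4/\theta}=1$. So H\"older's inequality gives
\begin{align}
\nm{G_1^{1/2}\cR(X)G_2^{1/2}}_\F&\le\nm{X}_{q'},&\nm{G_i^{1/2}\vect(Y)}&\le\nm{Y}_{q'},\label{eq:hold1}\\
\nm{\cR^{-1}(G_1^{1/2}NG_2^{1/2})}_q&\le\nm{N}_\F,&\nm{\vect^{-1}(G_i^{1/2}v)}_q&\le\nm{v}.\label{eq:hold2}
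\end{align}

\subsection{Standard tools}

Besides textbook matrix inequalities \cite{Bhatia}, we use the following.
\begin{description}[font=\normalfont\itshape]
\item[three lines \cite{Simon}] Let $F(z)$ be an entire matrix-valued function, bounded on $0\le\re z\le1$. If $\nm{F(z)}_{p_j}\le c_j$ on $\re z=j$ for $j=0,1$, then $\nm{F(\tau)}_{p_\tau}\le c_0^{1-\tau}c_1^\tau$ for $\tau\in[0,1]$, where $1/p_\tau=(1-\tau)/p_0+\tau/p_1$.
\item[concavity \cite{Lieb,Ando}] For $0<\theta\le1$, the map $(P,Q)\mapsto P^{\theta/2}\otimes Q^{\theta/2}$ on positive semidefinite pairs is monotone and jointly concave in the Loewner order. It is homogeneous of degree $\theta$.
\item[smoothness \cite{McC,BCL}] For $1<q<\infty$ and $s=\min(q,2)$,
\begin{equation}\label{eq:smooth}
\nm{X+Y}_q^s+\nm{X-Y}_q^s\le2\nm{X}_q^s+2q\nm{Y}_q^s.
\end{equation}
\end{description}

\section{Rearrangement and Schatten norms}\label{sec:rearr}

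The difficulty with $p\ne2$ is that $\cR$ distorts the Schatten $p$-norm by factors that grow with the dimension. We show here how to compensate with a weight adapted to the matrix.

Let $q\in[1,\infty)$ and let $0\ne E=\sum_ks_ku_kv_k^\tp\in\V$ be a singular value decomposition with $s_k>0$. Write $u_k=\vect(U_k)$ and $v_k=\vect(V_k)$ with $U_k\in\R^{m_1\times m_2}$ and $V_k\in\R^{n_1\times n_2}$. With $w_k=s_k^q/\nm{E}_q^q$, the \emph{marginal weight} $W_q(E)$ is
\[
P_1=\sum_kw_kU_kU_k^\tp,\quad Q_1=\sum_kw_kV_kV_k^\tp,\quad P_2=\sum_kw_kU_k^\tp U_k,\quad Q_2=\sum_kw_kV_k^\tp V_k .
\]
These are the normalized partial traces of $(EE^\tp)^{q/2}$ and $(E^\tp E)^{q/2}$. Each $u_k$ lies in the range of $P_1\otimes P_2$ and each $v_k$ in that of $Q_1\otimes Q_2$. In the next two proofs we may therefore restrict to these ranges and assume that the marginal weight is definite.

\begin{lemma}[Factorization]\label{lem:fact}
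Let $q=\min(p,p')$, $0\ne E\in\V$, and $W=W_q(E)$. Then
\[
\cR(E)=G_1^{1/2}NG_2^{1/2}\qquad\text{with}\qquad\nm{N}_{q'}\le\nm{E}_q .
\]
\end{lemma}
\begin{proof}
Assume $\nm{E}_q=1$ and let $H_i=P_i\otimes Q_i$. We first show that for complex $c_k$ with $|c_k|=w_k$,
\begin{equation}\label{eq:endpoint}
\Bigl\lVert H_1^{-1/4}\cR\Bigl(\sum\nolimits_kc_ku_kv_k^\tp\Bigr)H_2^{-1/4}\Bigr\rVert_\infty\le1 .
\end{equation}
Take complex $Y,Z$ of unit Frobenius norm, and set
\begin{gather*}
Y_z=P_1^{-z/2}YQ_1^{-(1-z)/2},\qquad Z_z=P_2^{-(1-z)/2}ZQ_2^{-z/2},\\
g(z)=\sum_kc_ku_k^\tp(Y_z\otimes Z_z)v_k=\sum_kc_k\tr(U_k^\tp Y_zV_kZ_z^\tp).
\end{gather*}
By Cauchy--Schwarz,
\begin{align*}
|g(z)|&\le\sum_kw_k\nm{U_k^\tp Y_z}_\F\nm{V_kZ_z^\tp}_\F\le\nm{P_1^{1/2}Y_z}_\F\nm{Z_zQ_2^{1/2}}_\F=1&&\text{if }\re z=1,\\
|g(z)|&\le\sum_kw_k\nm{Y_zV_k}_\F\nm{U_kZ_z}_\F\le\nm{Y_zQ_1^{1/2}}_\F\nm{P_2^{1/2}Z_z}_\F=1&&\text{if }\re z=0.
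\end{align*}
Hence $|g(1/2)|\le1$. This number is the bilinear form of the matrix in \eqref{eq:endpoint} evaluated at $\vect(Y)$ and $\vect(Z)$, so \eqref{eq:endpoint} follows. Now let
\[
N(z)=H_1^{-z/4}\cR\Bigl(\sum\nolimits_kw_k^{(1+z)/2}u_kv_k^\tp\Bigr)H_2^{-z/4}.
\]
Imaginary powers of $H_i$ are unitary. So $\nm{N(z)}_\F=1$ on $\re z=0$, and $\nm{N(z)}_\infty\le1$ on $\re z=1$ by \eqref{eq:endpoint}. Since $(1+\theta)/2=1/q$ and $(1-\theta)/2=1/q'$, the matrix $N=N(\theta)$ is as required.
\end{proof}

The second inequality is a partial reverse of \eqref{eq:hold1}, valid for all contractions of a fixed matrix against one of its factors.

\begin{lemma}[Reverse H\"older inequality]\label{lem:dom}
Let $1<p<2$, $q=p'$, $\nm{\Phi}_q=1$, and $W=W_q(\Phi)$. If $\nm{Y}_p\le1$ and $\vect(F)=\cR(\Phi)^\tp\vect(Y)$, then
\[
\nm{F}_q\le\nm{G_2^{1/2}\vect(F)}^{2/q}.
\]
Likewise, if $\nm{Z}_p\le1$ and $\vect(F)=\cR(\Phi)\vect(Z)$, then $\nm{F}_q\le\nm{G_1^{1/2}\vect(F)}^{2/q}$.
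\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. For unit vectors $a\in\R^{m_2}$ and $b\in\R^{n_2}$ let
\[
\Lambda(z)=(I\otimes a^\tp P_2^{-z/2})\Bigl(\sum_kw_k^zu_kv_k^\tp\Bigr)(I\otimes Q_2^{-z/2}b)=\sum_kw_k^z(U_kP_2^{-z/2}a)(V_kQ_2^{-z/2}b)^\tp .
\]
The first expression gives $\nm{\Lambda(z)}_\infty\le1$ on $\re z=0$. The second, with Cauchy--Schwarz, gives $\nm{\Lambda(z)}_1\le1$ on $\re z=1$. So $\nm{\Lambda(1/q)}_q\le1$. The matrix $K=P_2^{-1/(2q)}FQ_2^{-1/(2q)}$ satisfies $a^\tp Kb=\ip{\Lambda(1/q),Y}$, and thus $\nm{K}_\infty\le1$.

Next consider $P_2^{z/4}KQ_2^{z/4}$, which equals $F$ at $z=2/q$. On $\re z=0$ its spectral norm is at most $1$. On $\re z=1$ its Frobenius norm is $\nm{P_2^{\theta/4}FQ_2^{\theta/4}}_\F=\nm{G_2^{1/2}\vect(F)}$. The three lines theorem completes the proof.
\end{proof}

As a consequence, if $\Phi$ correlates with an unknown product $Y\otimes Z$, then one of a few explicit matrices correlates with $Y$. Their number does not depend on the dimension.

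\begin{lemma}[Short list]\label{lem:list}
Let $1<p<\infty$, $0<\gamma<1$, $c=\max(p,p')^2/2$, and $\omega=(\gamma/2)^c$. Given $\Phi\in\V$ with $\nm{\Phi}_{p'}\le1$, one can compute in polynomial time a list of at most $1/\omega$ matrices $F\in\V_1$, each with $\nm{F}_{p'}\le1$, such that
\[
\nm{Y}_p\le1,\quad\nm{Z}_p\le1,\quad|\ip{\Phi,Y\otimes Z}|\ge\gamma\qquad\Longrightarrow\qquad|\ip{F,Y}|\ge\omega\text{ for some $F$ in the list}.
\]
There is a corresponding list in $\V_2$ for $Z$.
\end{lemma}
\begin{proof}
We may assume $\nm{\Phi}_{p'}=1$. Let $W=W_{p'}(\Phi)$.

Suppose $p\ge2$. By Lemma~\ref{lem:fact}, $\cR(\Phi)=G_1^{1/2}NG_2^{1/2}$ with $\nm{N}_p\le1$. Let $a_1,\dots,a_k$ be the left singular vectors of $N$ with singular values above $\gamma/2$, so $k\le(2/\gamma)^p$. We list the matrices $F_j=\vect^{-1}(G_1^{1/2}a_j)$, which have $\nm{F_j}_{p'}\le1$ by \eqref{eq:hold2}. By \eqref{eq:hold1}, $y=G_1^{1/2}\vect(Y)$ and $z=G_2^{1/2}\vect(Z)$ have length at most $1$. Hence
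\[
\gamma\le|y^\tp Nz|\le\Bigl(\sum\nolimits_j(a_j^\tp y)^2\Bigr)^{1/2}+\gamma/2 .
\]
As $a_j^\tp y=\ip{F_j,Y}$, some $|\ip{F_j,Y}|$ is at least $(\gamma/2)^{1+p/2}\ge\omega$.

Suppose $p<2$. Put $q=p'$ and $\xi=\gamma^{q/2}/2\ge(\gamma/2)^{q/2}$. The matrix $N=G_1^{1/2}\cR(\Phi)G_2^{1/2}$ has $\nm{N}_\F\le1$ by \eqref{eq:hold1}. Let $F(v)=\vect^{-1}(\cR(\Phi)G_2^{1/2}v)$. For a unit vector $v$, \eqref{eq:hold2} and the second part of Lemma~\ref{lem:dom} give
\begin{equation}\label{eq:Fv}
\nm{F(v)}_q\le\nm{Nv}^{2/q}\le1 .
\end{equation}
Let $b_1,\dots,b_k$ be the right singular vectors of $N$ with singular values above $\xi^{q/2}$, so $k\le\xi^{-q}\le1/\omega$. We list the matrices $F(b_j)$. By the first part of Lemma~\ref{lem:dom}, the linear functional $v\mapsto\ip{F(v),Y}$ has norm
\[
\nm{G_2^{1/2}\cR(\Phi)^\tp\vect(Y)}\ge|\ip{\Phi,Y\otimes Z}|^{q/2}\ge2\xi .
\]
By \eqref{eq:Fv}, its restriction to $\{b_1,\dots,b_k\}^\perp$ has norm at most $\xi$. So $\sum_j\ip{F(b_j),Y}^2\ge\xi^2$, and some $|\ip{F(b_j),Y}|$ is at least $\xi^{1+q/2}\ge\omega$.
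\end{proof}

\section{Reweighted closed-form solutions}\label{sec:weights}

Until Section~\ref{sec:mult} we take $B$ and $C$ to be identities and $p\ne2$. We assume $A\notin\cS_r$, as otherwise $A$ is its own solution, and let $X_*$ be a minimizer of \eqref{eq:main}. For a definite weight define
\begin{equation}\label{eq:closed}
M=G_1^{\pm1/2}\cR(A)G_2^{\pm1/2},\qquad X=\cR^{-1}\bigl(G_1^{\mp1/2}[M]_rG_2^{\mp1/2}\bigr),
\end{equation}
with upper signs for $p>2$ and lower signs for $p<2$. This $X$ is the closed-form solution \cite[Algorithm~1]{WLL} of
\[
\min_{X\in\cS_r}\;\nm{(P_1\otimes P_2)^{\pm\theta/4}(A-X)(Q_1\otimes Q_2)^{\pm\theta/4}}_\F .
\]
Each algorithm below generates a sequence of weights. We do not need the sequence to converge. We show only that one of its terms is well adapted to $X_*$.

\subsection{Exponents above two}

Here the weight is repeatedly moved toward the marginal weight of the residual.

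\begin{algorithm}[htb]
\caption{Reweighting for $2<p\le\infty$}\label{alg:large}
\begin{algorithmic}[1]
\State set $W=(I/m_1,I/n_1,I/m_2,I/n_2)$ and $\eta=1/(20r+1)$;
\For{$\lceil68r\log n\rceil$ rounds}
\State compute $X$ from \eqref{eq:closed};
\State compute $\Phi=J_p(A-X)$ and $W'=W_{p'}(\Phi)$;
\State replace $W$ by $W^+=(1-\eta)W+\eta W'$;
\EndFor
\State return the $X$ with the smallest $\nm{A-X}_p$.
\end{algorithmic}
\end{algorithm}

In a given round, write $T_i=(G_i')^{1/2}G_i^{-1/2}$ and $S_i=(G_i^+)^{1/2}G_i^{-1/2}$.

\begin{lemma}[Volume growth]\label{lem:volume}
Let $U\in\R^{m_in_i\times r}$ have orthonormal columns and let $x=\nm{T_iU}_{2/\theta}^{2/\theta}$. Then
\[
\log\det(U^\tp S_i^\tp S_iU)\ge\theta\Bigl[\log\Bigl(1+\frac{x}{20r}\Bigr)-\frac1{20}\Bigr].
\]
\end{lemma}
\begin{proof}
For $0<t<1$, the weight $W^+$ is a convex combination of $(1-\eta)W/t$ and $\eta W'/(1-t)$. Concavity and homogeneity give
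\[
G_i^+\succeq t^{1-\theta}(1-\eta)^\theta G_i+(1-t)^{1-\theta}\eta^\theta G_i' .
\]
Let $\mu_j=\sigma_j(T_iU)^{2/\theta}$. By Weyl's monotonicity theorem,
\[
\sigma_j(S_iU)^2\ge\sup_{0<t<1}\bigl[t^{1-\theta}(1-\eta)^\theta+(1-t)^{1-\theta}(\eta\mu_j)^\theta\bigr]=(1-\eta+\eta\mu_j)^\theta=(1-\eta)^\theta\Bigl(1+\frac{\mu_j}{20r}\Bigr)^\theta .
\]
Multiply over $j$, and use $\sum_j\mu_j=x$ and $r\log(1-\eta)\ge-1/20$.
\end{proof}

\begin{proposition}\label{prop:large}
Algorithm~\ref{alg:large} returns $X\in\cS_r$ with $\nm{A-X}_p\le\bigl[1+2(3r)^{\theta/2}+3(3r)^\theta\bigr]\delta\le18r^\theta\delta$.
\end{proposition}
\begin{proof}
Choose $Y_*$ and $Z_*$, each with $r$ independent columns, whose ranges contain the column and row spaces of $\cR(X_*)$ respectively. Consider the potential
\[
\Psi(W)=\log\det(Y_*^\tp G_1Y_*)+\log\det(Z_*^\tp G_2Z_*)+\sum_{j=1}^r\log\sigma_j(M)^2 .
\]
It is finite since $\rank M>r$. We always have $G_i\preceq I$, and initially $G_i$ is a scalar matrix with $G_i\succeq n^{-\theta}I$. So $\Psi$ never exceeds its initial value by more than $4\theta r\log n$.

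In a given round, let $U_*$ and $V_*$ be orthonormal bases for the ranges of $G_1^{1/2}Y_*$ and $G_2^{1/2}Z_*$. Let $[M]_r=U\Sigma V^\tp$ with $\Sigma\in\R^{r\times r}$, and put
\[
b_1=\nm{T_1U_*}_{2/\theta},\qquad b_2=\nm{T_2V_*}_{2/\theta},\qquad b_3=\nm{T_2V}_{2/\theta},\qquad x_j=b_j^{2/\theta}.
\]
The first two terms of $\Psi$ change by $\log\det(U_*^\tp S_1^\tp S_1U_*)$ and $\log\det(V_*^\tp S_2^\tp S_2V_*)$. The next value of $M$ is $S_1MS_2^\tp$, and $S_1^\tp S_1\succeq(1-\eta)^\theta I$ by monotonicity. Hence
\[
\sigma_j(S_1MS_2^\tp)^2\ge(1-\eta)^\theta\sigma_j(MS_2^\tp)^2\ge(1-\eta)^\theta\sigma_j(\Sigma V^\tp S_2^\tp)^2,
\]
and the third term changes by at least $\log\det(V^\tp S_2^\tp S_2V)-\theta/20$. By Lemma~\ref{lem:volume},
\[
\Psi(W^+)-\Psi(W)\ge\theta\Bigl[\log\Bigl(1+\frac{x_1+x_2+x_3}{20r}\Bigr)-\frac15\Bigr].
\]
If $x_1+x_2+x_3>6r$, the right side exceeds $\theta/17$. This cannot happen in all $\lceil68r\log n\rceil$ rounds. We fix a round with $x_1+x_2+x_3\le6r$. Then
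\begin{equation}\label{eq:b}
b_1+b_3\le2(3r)^{\theta/2},\qquad b_1b_2\le(3r)^\theta,\qquad b_1b_3\le(3r)^\theta .
\end{equation}

Write $M=L+N$ with $L=G_1^{1/2}\cR(X_*)G_2^{1/2}$. We apply \eqref{eq:hold1} to $A-X_*$ with the three weights $W$, $(P_1',Q_1',P_2,Q_2)$, and $(P_1,Q_1,P_2',Q_2')$, and obtain
\[
\nm{N}_\F\le\delta,\qquad\nm{T_1N}_\F\le\delta,\qquad\nm{NT_2^\tp}_\F\le\delta .
\]
Let $\Pi,\Xi,\Pi_*,\Xi_*$ be the orthogonal projectors onto the ranges of $U,V,U_*,V_*$. Then $[M]_r=\Pi M=M\Xi$ and $L=\Pi_*L=L\Xi_*$. Multiplying $[M]_r-L$ on the left by $I-\Pi_*$ and by $\Pi_*$, and adding the results, we get
\begin{equation}\label{eq:four}
[M]_r-L=N\Xi-\Pi_*N\Xi+\Pi_*\Pi N-\Pi_*(I-\Pi)L\Xi_* .
\end{equation}
By the Eckart--Young theorem $\nm{(I-\Pi)M}_\F\le\nm{N}_\F$, so $\nm{(I-\Pi)L}_\F\le2\delta$. We now apply H\"older's inequality to each term of \eqref{eq:four}, using $1/p'=1/2+\theta/2=1/p+\theta$ and $\nm{\,\cdot\,}_p\le\nm{\,\cdot\,}_\F$:
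\begin{equation}\label{eq:TT}
\nm{T_1([M]_r-L)T_2^\tp}_{p'}\le(b_3+b_1b_3+b_1+2b_1b_2)\,\delta .
\end{equation}
Finally, Lemma~\ref{lem:fact} gives $\cR(\Phi)=(G_1')^{1/2}N'(G_2')^{1/2}$ with $\nm{N'}_p\le1$. Therefore
\[
\nm{A-X}_p=\ip{\Phi,A-X_*}-\ip{N',T_1([M]_r-L)T_2^\tp}\le\delta+\nm{T_1([M]_r-L)T_2^\tp}_{p'},
\]
and the result follows from \eqref{eq:b} and \eqref{eq:TT}.
\end{proof}

\subsection{Exponents below two}

Now the weights enter \eqref{eq:closed} with negative powers, and the update is driven by the leading singular vectors of $M$. Let $\beta=\theta/2$. For positive definite $P$ and symmetric $S$ define
\[
\cK_P(S)=\frac1\beta\,P^{-\beta/2}\Bigl[\frac{d}{dt}(P+tS)^\beta\Bigr]_{t=0}P^{-\beta/2}.
\]
In an eigenbasis of $P$, with eigenvalues $\lambda_i$, this multiplies $s_{ij}$ by
\[
\frac{\lambda_i^\beta-\lambda_j^\beta}{\beta(\lambda_i-\lambda_j)(\lambda_i\lambda_j)^{\beta/2}},
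\]
read as $1/\lambda_i$ when $\lambda_i=\lambda_j$. So $\cK_P$ is self-adjoint and $\cK_P(P)=I$. It preserves positive semidefiniteness because $t^\beta$ is operator monotone.

\begin{algorithm}[htb]
\caption{Reweighting for $1\le p<2$}\label{alg:small}
\begin{algorithmic}[1]
\State set $k=\min(3r,m_1n_1,m_2n_2)$, and $L_P=0$ for each component $P\in\{P_1,Q_1,P_2,Q_2\}$;
\For{$\lceil2n\log n\rceil$ rounds}
\State set each component to $P=\frac12(I/\tr I+e^{L_P}/\tr e^{L_P})$;
\State compute $M$ and $X$ from \eqref{eq:closed};
\State let $\vect(Y_j)$ and $\vect(Z_j)$, $j=1,\dots,k$, be leading left and right singular vectors of $M$;
\State set $(S_{P_1},S_{Q_1},S_{P_2},S_{Q_2})=\frac1k\sum_{j=1}^k(Y_jY_j^\tp,\,Y_j^\tp Y_j,\,Z_jZ_j^\tp,\,Z_j^\tp Z_j)$;
\State for each component, compute $K_P=\cK_P(S_P)$ and add $K_P/(2n)$ to $L_P$;
\EndFor
\State return the $X$ with the smallest $\nm{A-X}_p$.
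\end{algorithmic}
\end{algorithm}

\begin{lemma}[Regret]\label{lem:regret}
Fix a component $P$ and a positive semidefinite $P_*$ of unit trace. The average of $\ip{P_*,K_P}$ over all rounds of Algorithm~\ref{alg:small} is at most $3$.
\end{lemma}
\begin{proof}
We drop the subscript $P$. Let $x=\tr K/\tr I$. Since $\ip{P,K}=\tr S=1$, we have $\ip{e^L,K}=(2-x)\tr e^L$. In particular $0\preceq K/(2n)\preceq(x/2)I\preceq I$, and so $e^{K/(2n)}\preceq I+(1+x/2)K/(2n)$. By the Golden--Thompson inequality,
\[
\tr e^{L+K/(2n)}\le\Bigl(1+\frac{(1+x/2)(2-x)}{2n}\Bigr)\tr e^L\le e^{1/n}\tr e^L .
\]
After $\ell\ge2n\log n$ rounds, the sum of the $\ip{P_*,K}$ is
\[
2n\ip{P_*,L}\le2n\log\tr e^L\le2n\log n+2\ell\le3\ell.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:small}
Algorithm~\ref{alg:small} returns $X\in\cS_r$ with $\nm{A-X}_p\le\bigl[1+(8r)^{\theta/2}+(18r)^\theta\bigr]\delta\le22r^\theta\delta$.
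\end{proposition}
\begin{proof}
Let $W_*=W_p(A-X_*)$. By Lemma~\ref{lem:fact},
\[
\cR(A-X_*)=G_{1*}^{1/2}NG_{2*}^{1/2},\qquad\nm{N}_{p'}\le\delta .
\]
By Lemma~\ref{lem:regret}, in some round the four numbers $\ip{P_*,K_P}$, with $P_*$ the component of $W_*$ corresponding to $P$, add up to at most $12$. Fix this round. Let $U$ and $V$ hold the $k$ leading left and right singular vectors of $M$, and put $T_i=G_{i*}^{1/2}G_i^{-1/2}$.

A concave function lies below its tangents. Taking the tangent at $(tP_1,tQ_1)$, $t>0$, and using homogeneity, we get
\[
T_1^\tp T_1\preceq(1-\theta)t^\theta I+\theta t^{\theta-1}\Lambda,\qquad\Lambda=\tfrac12\bigl(\cK_{P_1}(P_{1*})\otimes I+I\otimes\cK_{Q_1}(Q_{1*})\bigr).
\]
Let $\lambda_j\ge0$ be the $j$th largest eigenvalue of $U^\tp\Lambda U$. Weyl's theorem gives
\[
\sigma_j(T_1U)^2\le\inf_{t>0}\bigl[(1-\theta)t^\theta+\theta t^{\theta-1}\lambda_j\bigr]=\lambda_j^\theta .
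\]
Since each $\cK_P$ is self-adjoint,
\[
\nm{T_1U}_{2/\theta}^{2/\theta}\le\tr(U^\tp\Lambda U)=\frac k2\bigl(\ip{P_{1*},K_{P_1}}+\ip{Q_{1*},K_{Q_1}}\bigr).
\]
The same holds for $T_2V$, and the two bounds add up to at most $6k\le18r$. Hence $\nm{T_1U}_{2/\theta}\nm{T_2V}_{2/\theta}\le(9r)^\theta$. The matrix $U^\tp MV=\diag(\sigma_1(M),\dots,\sigma_k(M))$ differs by $(T_1U)^\tp N(T_2V)$ from a matrix of rank at most $r$. By the Eckart--Young theorem and H\"older's inequality with $1/p=\theta+1/p'$,
\begin{equation}\label{eq:tail}
\Bigl(\sum_{j=r+1}^{k}\sigma_j(M)^2\Bigr)^{1/2}\le\nm{(T_1U)^\tp N(T_2V)}_p\le(9r)^\theta\delta .
\end{equation}

Let $\overline W=(W+W_*)/2$. By monotonicity, $\overline G_i^{-1/2}G_i^{1/2}$ and $\overline G_i^{-1/2}G_{i*}^{1/2}$ have spectral norm at most $2^{\theta/2}$. Let $\nu$ be the orthogonally invariant norm $(\sigma_1^2+\dots+\sigma_{2r}^2)^{1/2}$, which is the Frobenius norm on matrices of rank at most $2r$. The matrix $X_*-X=(A-X)-(A-X_*)$ lies in $\cS_{2r}$. So by \eqref{eq:hold2} and \eqref{eq:tail},
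\begin{align*}
\nm{X_*-X}_p&\le\nu\bigl(\overline G_1^{-1/2}\cR(X_*-X)\overline G_2^{-1/2}\bigr)\\
&\le2^\theta\bigl[\nu(M-[M]_r)+\nu(N)\bigr]\le2^\theta\bigl[(9r)^\theta+(2r)^{\theta/2}\bigr]\delta .
\end{align*}
Adding $\nm{A-X_*}_p=\delta$ gives the result.
\end{proof}

\subsection{Multipliers}\label{sec:mult}

We return to general $B$ and $C$, assumed nonzero. If they are Kronecker products, factor each $B_i$ as a matrix with orthonormal columns times a matrix of full row rank, and likewise each $C_i^\tp$. Absorbing the latter factors into $X$ maps $\cS_r$ onto the corresponding set in smaller dimensions. So we may assume that $B_i$ and $C_i^\tp$ have orthonormal columns. For unstructured multipliers we rescale $X$. In both cases we then have, for the rest of the article,
\[
\nm{B}_\infty=\nm{C}_\infty=1,\qquad B^\dagger B=I,\qquad CC^\dagger=I,\qquad\nm{B^\dagger}_\infty\nm{C^\dagger}_\infty=\kappa .
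\]
In particular the minimum in \eqref{eq:main} is attained, at $X_*$ say.

\begin{theorem}[Dimension-free approximation]\label{thm:weights}
Let $p\in[1,\infty]$ and $r\ge1$. One can compute in polynomial time a matrix $X\in\cS_r$ with
\[
\nm{A-BXC}_p\le24\,\kappa\,r^{|1-2/p|}\,\delta .
\]
If $B$ and $C$ are identities, then $24$ may be replaced by $22$.
\end{theorem}
\begin{proof}
The last statement is Propositions~\ref{prop:large} and \ref{prop:small}, or the Eckart--Young theorem if $p=2$. In general let $E=A-BX_*C$ and $A_1=B^\dagger AC^\dagger=X_*+B^\dagger EC^\dagger$. Then $\nm{A_1-X_*}_p\le\kappa\delta$, so we can compute $X\in\cS_r$ with $\nm{A_1-X}_p\le22\kappa r^\theta\delta$. The matrix
\[
A-BXC=E-BB^\dagger EC^\dagger C+B(A_1-X)C
\]
has norm at most $(2+22\kappa r^\theta)\delta$.
\end{proof}

\section{Global minimization}\label{sec:global}

Theorem~\ref{thm:weights} gives a matrix $X_0\in\cS_r$ whose distance to $X_*$ is a bounded multiple of $\delta$. We now search the ball around $X_0$. We maintain estimates for the Kronecker factors of $X_*-X_0$. As long as they do not yield a good solution, Lemma~\ref{lem:list} offers a short list of corrections, one of which is an improvement. We try them all. Uniform smoothness limits the number of improvements, so the size of the search tree does not depend on the dimension.

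\subsection{Convex losses}

We need two standard facts about bases.

\begin{lemma}[Well-conditioned bases]\label{lem:bases}
Let $p\in[1,\infty]$.
\begin{enumerate}[\upshape(a)]
\item\label{it:auer} Any $D\in\cS_k$ with $\nm{D}_p\le1$ can be written as $\sum_{i=1}^kY_i\otimes Z_i$ with $\nm{Y_i}_p\le1$ and $\nm{Z_i}_p\le1$.
\item\label{it:span} Given a $k$-dimensional subspace $\mathbb{Y}\subseteq\V_i$, one can compute in polynomial time $E_1,\dots,E_k\in\mathbb{Y}$ and $F_1,\dots,F_k\in\V_i$, with $\nm{E_j}_p\le2$ and $\nm{F_j}_{p'}\le1$, such that $\pi(Y)=\sum_j\ip{F_j,Y}E_j$ is a projection onto $\mathbb{Y}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{it:auer}, let the $Y_i$ be an Auerbach basis of the first factor space of $D$. Extend the coordinate functionals to matrices $F_i$ with $\nm{F_i}_{p'}=1$. Then $\ip{F,Z_i}=\ip{F_i\otimes F,D}\le\nm{F}_{p'}$ for all $F$. Pad with zeros if necessary.

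For \ref{it:span} we use barycentric spanners \cite{AK}. Given a compact spanning subset of $\R^k$, one can find $k$ of its elements that generate every other with coefficients in $[-2,2]$, using polynomial time and polynomially many linear optimizations over the set. Apply this to the restrictions to $\mathbb{Y}$ of the functionals $\ip{F,\cdot\,}$ with $\nm{F}_{p'}\le1$. Linear optimization over this set is performed by $J_p$. We obtain $F_1,\dots,F_k$, and let $E_1,\dots,E_k$ be the dual basis of $\mathbb{Y}$. The $j$th coefficient of $F$ is $\ip{F,E_j}$, so $\nm{E_j}_p\le2$.
\end{proof}

Let $1<p<\infty$, $q=p'$, $s=\min(q,2)$, and $0<\varepsilon<1$. Set $\gamma=\varepsilon/(20000r^4)$, let $\omega$ be as in Lemma~\ref{lem:list}, and set $\eta=(\omega/4q)^{1/(s-1)}$. A \emph{node} is a tuple $(\Theta_1,\dots,\Theta_{4r})$ with $\Theta_i\in\V_1$ for $i\le2r$ and $\Theta_i\in\V_2$ for $i>2r$.

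\begin{algorithm}[htb]
\caption{Search for a minimizer of $f$ on $\cS_r$ near $X_0$}\label{alg:search}
\begin{algorithmic}[1]
\State let the root be the node $(0,\dots,0)$;
\For{every node of depth less than $\lceil8r/(\eta\omega)\rceil$}
\State set $Y_i=\nm{\Theta_i}_q^{s-1}J_q(\Theta_i)$ and $\widehat X=X_0+\sum_{i=1}^{2r}Y_i\otimes Y_{2r+i}$;
\State approximate $\widehat X$ by $X\in\cS_r$ using Theorem~\ref{thm:weights};
\State apply Lemma~\ref{lem:bases}\ref{it:span} to the two factor spaces of $\widehat X$ to get $F_j\in\V_1$ and $F_l'\in\V_2$;
\State let $\mathcal{T}$ consist of all $F_j\otimes F_l'$ and one subgradient of $f$ at $\widehat X$;
\For{every $\Phi\in\mathcal{T}$, every $i$, and every $F$ that Lemma~\ref{lem:list} lists for $\Phi$ in the space of $\Theta_i$}
\State create two children by replacing $\Theta_i$ with $\Theta_i\pm\eta F$;
\EndFor
\EndFor
\State return the $X$ with the smallest $f(X)$.
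\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex losses]\label{thm:convex}
Fix $p\in(1,\infty)$. Let $f:\V\to\R$ be convex and $1$-Lipschitz in the Schatten $p$-norm, with values and subgradients computable in polynomial time. Given $X_0\in\cS_r$, $\rho>0$, and $0<\varepsilon<1$, one can compute $X\in\cS_r$ with
\[
f(X)\le\min\{f(X'):X'\in\cS_r,\ \nm{X'-X_0}_p\le\rho\}+\varepsilon\rho
\]
at a cost of $\exp\bigl((2r/\varepsilon)^{O_p(1)}\bigr)$ times a polynomial in the dimensions.
\end{theorem}
\begin{proof}
After rescaling we may take $\rho=1$, and we run Algorithm~\ref{alg:search}. Since $\widehat X\in\cS_{3r}$, the set $\mathcal{T}$ has at most $9r^2+1$ elements, each with $\nm{\Phi}_q\le1$. So both the depth and the degree of the tree are $(2r/\varepsilon)^{O_p(1)}$, which gives the stated cost.

Let $X'$ attain the minimum in the statement. By Lemma~\ref{lem:bases}\ref{it:auer}, $X'-X_0=\sum_{i=1}^{2r}Y_i'\otimes Y_{2r+i}'$ with $\nm{Y_i'}_p\le1$. Define
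\[
g_i(\Theta)=\tfrac1s\nm{\Theta}_q^s-\ip{\Theta,Y_i'},\qquad i=1,\dots,4r .
\]
Then $g_i(0)=0$ and $g_i\ge1/s-1>-1$. If $g_i(\Theta_i)\le0$, then $\nm{Y_i}_p=\nm{\Theta_i}_q^{s-1}\le s\le2$. The matrix $Y_i$ is the gradient at $\Theta_i$ of the convex function $\frac1s\nm{\,\cdot\,}_q^s$. Combining the gradient inequality at $\Theta_i-\eta F$ with \eqref{eq:smooth}, we get for $\nm{F}_q\le1$ that
\begin{equation}\label{eq:descent}
g_i(\Theta_i+\eta F)-g_i(\Theta_i)\le-\eta\ip{F,Y_i'-Y_i}+2q\eta^s=-\eta\ip{F,Y_i'-Y_i}+\eta\omega/2 .
\end{equation}

Consider a node at which $g_i(\Theta_i)\le0$ for all $i$ and $f(X)>f(X')+\varepsilon$. We claim that it has a child at which one $g_i$ is smaller by at least $\eta\omega/2$ and the others are unchanged. Let
\[
\mu=\max_{\Phi\in\mathcal{T}}\;|\ip{\Phi,X'-\widehat X}| .
\]
As $\mathcal{T}$ contains a subgradient, $f(\widehat X)\le f(X')+\mu$. Let $\pi_1,\pi_2$ be the projections from Lemma~\ref{lem:bases}\ref{it:span}. The operator $\pi_1\otimes\pi_2$ fixes $\widehat X$, so
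\[
\nm{(\pi_1\otimes\pi_2)X'-\widehat X}_p\le4\sum_{j,l}|\ip{F_j\otimes F_l',X'-\widehat X}|\le36r^2\mu .
\]
Since $(\pi_1\otimes\pi_2)X'\in\cS_r$, Theorem~\ref{thm:weights} gives $\nm{X-\widehat X}_p\le792r^3\mu$. Thus $\varepsilon<f(X)-f(X')\le793r^3\mu$, and $\mu>24r\gamma$. Let $\Phi$ attain $\mu$. In the expansion
\[
X'-\widehat X=\sum_{i=1}^{2r}\bigl[(Y_i'-Y_i)\otimes Y_{2r+i}'+Y_i\otimes(Y_{2r+i}'-Y_{2r+i})\bigr],
\]
one of the $4r$ products has inner product with $\Phi$ exceeding $6\gamma$ in absolute value. One of its factors is a difference $Y_i'-Y_i$ with $1\le i\le4r$, of norm at most $3$, and the other has norm at most $2$. By Lemma~\ref{lem:list}, $|\ip{F,Y_i'-Y_i}|\ge\omega$ for some listed $F$. Choosing the sign of $F$ and applying \eqref{eq:descent} proves the claim.

If no node had $f(X)\le f(X')+\varepsilon$, we could follow such children from the root for $\lceil8r/(\eta\omega)\rceil$ steps. We would arrive at $\sum_ig_i(\Theta_i)\le-4r$, contradicting $g_i>-1$.
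\end{proof}

\subsection{Nuclear norm}

Neither Lemma~\ref{lem:list} nor smoothness is available for $p=1$. We show instead that a nearly optimal solution lies in a bounded ball of an explicit weighted Frobenius norm. This allows us to use Theorem~\ref{thm:convex} with exponent $2$.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $p=1$, let $B$ and $C$ be Kronecker multipliers, and let $X_0\in\cS_r$ satisfy $\nm{A-BX_0C}_1=1$. One can compute in polynomial time a definite weight with the following property. For every $0<\zeta\le1/(2r)$ there exists $X'\in\cS_r$ with
\[
\nm{A-BX'C}_1\le\delta+26r^2\zeta,\qquad\nm{G_1^{-1/2}\cR(X'-X_0)G_2^{-1/2}}_\F\le10^5r^7/\zeta^4 .
\]
\end{lemma}
\begin{proof}
We describe each construction for the first Kronecker factor; the second is treated identically.

\emph{The weight.} Let $E=A-BX_0C$, with marginal weight $W_1(E)=(\widetilde P_1,\widetilde Q_1,\widetilde P_2,\widetilde Q_2)$. Let $\pi_1=\sum_j\ip{F_j,\cdot\,}E_j$ be the projection onto the first factor space of $X_0$ from Lemma~\ref{lem:bases}\ref{it:span}. The matrices
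\[
B_1^\tp\widetilde P_1B_1+\tfrac12\sum\nolimits_j(E_jE_j^\tp)^{1/2},\qquad C_1\widetilde Q_1C_1^\tp+\tfrac12\sum\nolimits_j(E_j^\tp E_j)^{1/2}
\]
have trace at most $r+1<3r$. Add to each a multiple of $I$ to bring its trace to $3r$, and call the results $3rP_1$ and $3rQ_1$.

Write $|Y|_W=\nm{P_1^{-1/4}YQ_1^{-1/4}}_\F=\nm{G_1^{-1/2}\vect(Y)}$. We have
\begin{equation}\label{eq:dominated}
Y=RS^\tp,\quad RR^\tp\preceq tP_1,\quad SS^\tp\preceq tQ_1\qquad\Longrightarrow\qquad|Y|_W\le t .
\end{equation}
Indeed $Y=P_1^{1/2}HQ_1^{1/2}$ with $\nm{H}_\infty\le t$, and H\"older's inequality applies. By its singular value decomposition, any $Y$ equals $RS^\tp$ with $RR^\tp=(YY^\tp)^{1/2}$ and $SS^\tp=(Y^\tp Y)^{1/2}$. In particular $|E_j|_W\le6r$.

\emph{Four contractions.} The matrix $D=X_*-X_0$ has $\nm{D}_1=\nm{BDC}_1\le2$. By Lemma~\ref{lem:bases}\ref{it:auer}, $D=2\sum_{i=1}^{2r}Y_i\otimes Z_i$ with $\nm{Y_i}_1\le1$ and $\nm{Z_i}_1\le1$. The matrices $Y_i'=Y_i-\pi_1(Y_i)$ have nuclear norm at most $3r$. Put $t=144r^3/\zeta^2$ and
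\[
\Delta_{P_1}=\frac1t\sum_i(Y_i'Y_i'^\tp)^{1/2},\qquad\Delta_{Q_1}=\frac1t\sum_i(Y_i'^\tp Y_i')^{1/2}.
\]
For each of the four components $P$ of the weight let $K_P=P^{1/2}(P+\Delta_P)^{-1/2}$. Then $\nm{K_P}_\infty\le1$ and $K_P\Delta_PK_P^\tp\preceq P$. Since $0\preceq(I-K_P)^\tp(I-K_P)\preceq2I-K_P-K_P^\tp$,
\begin{equation}\label{eq:gentle}
\begin{aligned}
\tr\bigl[(I-K_P)P(I-K_P)^\tp\bigr]&\le2\tr\bigl[(I-K_P)(P+\Delta_P)\bigr]\\
&=2\tr(P+\Delta_P)-2\tr\bigl[P^{1/2}(P+\Delta_P)^{1/2}\bigr]\le2\tr\Delta_P\le\frac{\zeta^2}{12r}.
\end{aligned}
\end{equation}

\emph{The truncated minimizer.} Define
\[
\chi_1(Y)=K_{P_1}YK_{Q_1}^\tp,\qquad\tau_1=\pi_1+\chi_1(I-\pi_1)=\chi_1+(I-\chi_1)\pi_1 .
\]
Let $X'=(\tau_1\otimes\tau_2)X_*\in\cS_r$. Since $\tau_1$ and $\tau_2$ fix the factor spaces of $X_0$ pointwise, $X'-X_0=(\tau_1\otimes\tau_2)D$. We have $|\pi_1(Y_i)|_W\le6r^2$, and $|\chi_1(Y_i')|_W\le t$ by \eqref{eq:dominated}. The weighted Frobenius norm of $X'-X_0$ is therefore at most $4r(6r^2+t)^2\le10^5r^7/\zeta^4$.

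\emph{Its error.} By Cauchy--Schwarz, \eqref{eq:gentle}, and $(E_jE_j^\tp)^{1/2}\preceq6rP_1$,
\[
\nm{(I-K_{P_1})E_j}_1^2\le\nm{E_j}_1\tr\bigl[(I-K_{P_1})(E_jE_j^\tp)^{1/2}(I-K_{P_1})^\tp\bigr]\le\zeta^2 .
\]
The same bound holds for $E_j(I-K_{Q_1})^\tp$, so $\nm{E_j-\chi_1(E_j)}_1\le2\zeta$ and $\nm{(\tau_1-\chi_1)Y_i}_1\le2r\zeta$. Writing $\chi=\chi_1\otimes\chi_2$, we obtain
\begin{equation}\label{eq:tauchi}
\nm{X'-X_0-\chi(D)}_1\le4r\bigl[(1+2r\zeta)^2-1\bigr]\le24r^2\zeta .
\end{equation}
The matrices $\widetilde K_{P_i}=I-B_i(I-K_{P_i})B_i^\tp$ and $\widetilde K_{Q_i}=I-C_i^\tp(I-K_{Q_i})C_i$ have spectral norm at most $1$. So the map
\[
\widetilde\chi(H)=(\widetilde K_{P_1}\otimes\widetilde K_{P_2})H(\widetilde K_{Q_1}\otimes\widetilde K_{Q_2})^\tp
\]
does not increase the nuclear norm, and it satisfies $\widetilde\chi(BDC)=B\chi(D)C$. By Cauchy--Schwarz and \eqref{eq:gentle} again,
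\[
\nm{((I-\widetilde K_{P_1})\otimes I)E}_1^2\le\tr\bigl[(I-K_{P_1})B_1^\tp\widetilde P_1B_1(I-K_{P_1})^\tp\bigr]\le\zeta^2/4 .
\]
The other three contractions satisfy the same bound, so $\nm{E-\widetilde\chi(E)}_1\le2\zeta$. Finally, since $E-BDC=A-BX_*C$,
\[
A-BX'C=\widetilde\chi(A-BX_*C)+\bigl(E-\widetilde\chi(E)\bigr)-B\bigl(X'-X_0-\chi(D)\bigr)C .
\]
By \eqref{eq:tauchi} its nuclear norm is at most $\delta+2\zeta+24r^2\zeta$.
\end{proof}

We can now prove the second main result.

\begin{theorem}[Approximation scheme]\label{thm:scheme}
Fix $p\in[1,\infty)$. If $p=1$, assume that $B$ and $C$ are Kronecker multipliers. Given $0<\varepsilon<1$, one can compute $X\in\cS_r$ with
\[
\nm{A-BXC}_p\le(1+\varepsilon)\,\delta
\]
at a cost of $\exp\bigl((2\kappa r/\varepsilon)^{O_p(1)}\bigr)$ times a polynomial in the dimensions.
\end{theorem}
\begin{proof}
The function $f(X)=\nm{A-BXC}_p$ is convex and $1$-Lipschitz, and $-B^\tp J_p(A-BXC)C^\tp$ is a subgradient. Theorem~\ref{thm:weights} gives $X_0\in\cS_r$ with $f(X_0)\le24\kappa r\delta$. If $f(X_0)=0$ we are done. Otherwise scale $A$ and $X_0$ so that $f(X_0)=1$, whence $1/(24\kappa r)\le\delta\le1$.

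Let $p>1$. Then $\nm{X_*-X_0}_p\le\kappa\nm{B(X_*-X_0)C}_p\le2\kappa$. We apply Theorem~\ref{thm:convex} with radius $2\kappa$ and with $\varepsilon/(48\kappa^2r)$ in place of $\varepsilon$.

Let $p=1$. Apply Lemma~\ref{lem:trunc} with $26r^2\zeta=\varepsilon/(48r)$, and substitute
\[
X=(P_1\otimes P_2)^{1/4}\widetilde X(Q_1\otimes Q_2)^{1/4}.
\]
This preserves Kronecker rank, and by \eqref{eq:hold2} it makes $f$ a $1$-Lipschitz function of $\widetilde X$ in the Frobenius norm. We apply Theorem~\ref{thm:convex} in the variable $\widetilde X$, with exponent $2$, radius $\rho=10^5r^7/\zeta^4$, and $\varepsilon/(48r\rho)$ in place of $\varepsilon$. The result satisfies $f(X)\le\delta+\varepsilon/(24r)\le(1+\varepsilon)\delta$.
\end{proof}

\section{Limits of approximability}\label{sec:limits}

The main restrictions in our theorems are already forced by special cases of \eqref{eq:main}. First let $B$ and $C$ be identities and $A=\sum_{i,j}a_{ij}\,e_ie_i^\tp\otimes e_je_j^\tp$. Replacing $X$ by its diagonal increases neither its Kronecker rank nor $\nm{A-X}_p$. So \eqref{eq:main} is the rank-$r$ approximation of $(a_{ij})$ in the entrywise $\ell_p$-norm. Exact minimization is thus NP-hard for $r=1$ and $p\in\{1,\infty\}$ \cite{GV,GS}. For $1<p<2$, any constant factor requires time $\exp(r^{\Omega(1)})$ under the small set expansion and exponential time hypotheses \cite{Ban}.

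Theorem~\ref{thm:scheme} does not extend to the spectral norm. For completeness we include a short reduction in the spirit of Gillis and Shitov \cite{GS}.

\begin{proposition}
For $p=\infty$, $r=1$, and identity multipliers, it is NP-hard to distinguish $\delta\le1$ from $\delta\ge9/8$.
\end{proposition}
\begin{proof}
Given a family of three-element sets of variables, it is NP-hard to decide whether the variables can be given signs so that no triple has three equal signs \cite{Sch}. Index rows and columns by occurrences of variables, and order each triple cyclically. Let $a_{ii}=3/2$. Let $a_{ij}=-3/4$ if $j$ follows $i$ in a triple, $a_{ij}=5/4$ if $i\ne j$ are occurrences of the same variable, and $a_{ij}=0$ otherwise.

Suppose valid signs $s_i$ exist. In each triple exactly one $j$ has the same sign as its predecessor. Put $\lambda_j=2$ for these $j$, and $\lambda_j=1$ otherwise. Then $y_i=s_i\lambda_i$ and $z_j=s_j/(2\lambda_j)$ satisfy $|a_{ij}-y_iz_j|\le1$ for all $i,j$.

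Conversely, suppose $|a_{ij}-y_iz_j|<9/8$ for all $i,j$. Then $y_iz_i>3/8$, and the common sign of $y_i$ and $z_i$ depends only on the variable. If a triple had three equal signs, then $0<y_iz_j<3/8$ around its cycle. This is impossible, as the product of these three numbers equals that of the three $y_iz_i$.
\end{proof}

Next let $n_1=n_2=1$, $C=1$, and $B$ be diagonal. All Schatten norms then coincide, and \eqref{eq:main} is weighted low-rank approximation, which is NP-hard for $r=1$ \cite{GG}. This bears on the question in \cite[Section~3.4]{WLL} of a closed form for the Kronecker rank problem with unstructured multipliers: none can be evaluated in polynomial time unless $\mathrm{P}=\mathrm{NP}$. If $B$ is allowed to be singular, then deciding whether $\delta=0$ is a matrix completion problem, NP-hard for $r=3$ \cite{Peeters}. So without some hypothesis on the multipliers, no finite factor can be guaranteed efficiently.

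\section{Conclusion}

The Frobenius solution of the Kronecker nearness problem is not optimal in other Schatten norms, but a weighted version of it is optimal up to a factor $O(r^{|1-2/p|})$. Starting from that solution, the global minimum can be approximated to any relative accuracy for every finite $p$, by a search whose size does not depend on the dimension.

Algorithms~\ref{alg:large} and \ref{alg:small} are simple iterations built from singular value decompositions. Algorithm~\ref{alg:search} has very large constants and should be read as a complexity result. We do not know whether the exponent $|1-2/p|$ can be lowered in polynomial time, nor whether Theorem~\ref{thm:scheme} holds in the nuclear norm with unstructured multipliers.

\begin{thebibliography}{99}

\bibitem{ABH} P.~Anderson, A.~Bakshi, and S.~B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

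\bibitem{Ando} T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem{AK} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114, 2008 (barycentric spanners); S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{J. ACM}, 63, 2016 (matrix multiplicative weights).

\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

\bibitem{Ban} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee, and D.~P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In \emph{Proc. SODA}, 2019. arXiv:1807.06101.

\bibitem{BM} M.~Bernasconi and G.~Malavolta. Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637, 2026.

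\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CGK} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy, and D.~P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In \emph{Proc. ICML}, 2017.

\bibitem{DR} N.~Datta and R.~Renner. Smooth entropies and the quantum information spectrum. \emph{IEEE Trans. Inform. Theory}, 55:2807--2815, 2009.

\bibitem{DUC} M.~Dressler, A.~Uschmajew, and V.~Chandrasekaran. Kronecker product approximation of operators in spectral norm via alternating SDP. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023. arXiv:2207.03186.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.

\bibitem{GG} N.~Gillis and F.~Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.}, 32:1149--1165, 2011.

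\bibitem{GS} N.~Gillis and Y.~Shitov. Low-rank matrix approximation in the infinity norm. \emph{Linear Algebra Appl.}, 581:367--382, 2019.

\bibitem{GV} N.~Gillis and S.~A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. \emph{Math. Oper. Res.}, 43:1072--1084, 2018.

\bibitem{GLS} A.~J. Grove, N.~Littlestone, and D.~Schuurmans. General convergence results for linear discriminant updates. \emph{Mach. Learn.}, 43:173--210, 2001.

\bibitem{Kha} L.~G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21:307--320, 1996.

\bibitem{Lewis} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 63:207--212, 1978.

\bibitem{LL} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. \emph{SIAM J. Matrix Anal. Appl.}, 44:1709--1730, 2023.

\bibitem{Lieb} E.~H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11:267--288, 1973.

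\bibitem{MW} A.~V. Mahankali and D.~P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. In \emph{Proc. SODA}, 2021. arXiv:2007.10307.

\bibitem{McC} C.~A. McCarthy. $c_p$. \emph{Israel J. Math.}, 5:249--271, 1967.

\bibitem{OZ} A.~I. Osinsky and N.~L. Zamarashkin. Pseudo-skeleton approximations with better accuracy estimates. \emph{Linear Algebra Appl.}, 537:221--249, 2018.

\bibitem{Peeters} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica}, 16:417--431, 1996.

\bibitem{Pisier} G.~Pisier. The operator Hilbert space $OH$, complex interpolation and tensor norms. \emph{Mem. Amer. Math. Soc.}, 122(585), 1996.

\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc. STOC}, 1978.

\bibitem{Simon} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.

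\bibitem{VLP} C.~F. Van Loan and N.~Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, pages 293--314. Kluwer, 1993.

\bibitem{WLL} R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.

\end{thebibliography}

\end{document}
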